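# Mini-Batch Mean-Field Variational Inference with Interacting Local Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch methods for mean-field variational inference (MFVI) rely on local variables that decouple once the global variables are fixed. Spatial models lack this property, and cutting their graph into patches changes the objective. We give a mini-batch algorithm with constant step size that finds approximate stationary points of the uncut objective. For $n$ sites in $\mathbb R^D$, smoothness $L$ and initial gap $\Delta$, it reaches residual $\varepsilon$ with $O(n\log n+n^{\gamma}L\Delta/\varepsilon^2)$ single-site evaluations, where full-batch methods have $\gamma=1$. We obtain $\gamma=\frac{D+1}{D+2}$ for arbitrary nonconvex local problems, given exact solves on patches, and $\gamma=\frac{D+2}{D+4}$ for convex ones. Neither bound assumes decay of correlations or bounded variance. For $D\le3$ we prove that the second exponent is optimal among all randomized algorithms, and we determine the dependence on the local condition number up to logarithms. For the planar Potts–Gaussian model of spatial transcriptomics, the exponent is at most $3/4$ at every interaction strength.

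## 1. Introduction

A hierarchical Bayesian model typically has global latent variables, shared by all observations, and one local latent variable per observation. Mean-field variational inference approximates their posterior by maximizing the evidence lower bound (ELBO) over global parameters $\lambda$ and local parameters $\phi_1,\dots,\phi_n$. Stochastic variational inference (Hoffman et al., 2013) makes this affordable by visiting only a few observations in each iteration. It can do so because, given $\lambda$, each $\phi_i$ solves a separate problem.

Lyu, Yu, Ma and Shi (2026) recently proposed PD-VI, a primal–dual mini-batch method with constant step size. Their main application is spatial transcriptomics, where a Potts prior links the labels of neighboring locations. This application raises two difficulties that their analysis does not cover.

The first is *interaction*. The Potts prior joins all the $\phi_i$ into one local problem. Lyu et al. restore separability by deleting the edges between fixed patches. They point out the resulting trade-off: small patches distort the model, while large ones are expensive.

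The second is *local conditioning*. Their nonconvex guarantees require strong convexity in $\phi$, which fails when the Potts interaction is strong. The optimal $\phi_i$ may then depend on distant data and may jump as $\lambda$ moves. This undermines both buffering, which needs decay of correlations, and variance reduction, which needs a Lipschitz local solution.

We ask whether mini-batching can beat a full pass on the uncut objective, and by how much. Our algorithm, Tree-VI, never tries to track the optimal local variables. It defines the local state at iteration $t$ by one long proximal step from an earlier iteration, chosen from the binary expansion of $t$. This state decreases the objective about as much as the short steps it replaces. Its value at a sampled site can be reconstructed from nearby data, so the increments of the global gradient can be estimated without bias.

Our contributions are as follows.

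- Tree-VI has the $O(L\Delta/T)$ rate of the full-batch method, however rarely it makes a full pass (Theorem 4.4).
- Its amortized cost per iteration is a power of $n$ below one, even for nonconvex local problems (Theorem 4.5).
- For convex local problems in one, two and three dimensions, the optimal exponents are $3/5$, $2/3$ and $5/7$ (Theorem 4.6). Interaction thus rules out the $\sqrt n$ rate of ordinary finite sums.

**Table 1.** Coefficient of $L\Delta/\varepsilon^2$ in the number of site evaluations for the uncut objective. Columns describe the local problem, and $\kappa$ is its condition number. The objective may be nonconvex in $\lambda$ throughout.

| Method | Strongly convex | Convex | General |
|---|---|---|---|
| Full batch (Bolte et al., 2014) | $n$ | $n$ | $n$ |
| Tree-VI | $\sqrt n\,\kappa^{D/4}\log^Dn$ | $n^{\frac{D+2}{D+4}}$ | $n^{\frac{D+1}{D+2}}$ |
| Lower bound, $D\le3$ | $\sqrt n\,\kappa^{D/4}$ for $\log^2n\lesssim\kappa\lesssim n^{\frac2{D+4}}$ | $n^{\frac{D+2}{D+4}}$ | $n^{\frac{D+2}{D+4}}$ |

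## 2. Related Works

**Independent local variables.** The nonconvex guarantee for PD-VI uses a step size proportional to the sampled fraction, so it gives no saving over full passes. SPIDER-EM (Fort et al., 2020) attains the coefficient $\sqrt n$ when each local solution is a Lipschitz function of the global state. Pillutla et al. (2022) study shared and private variables in federated learning. None of these analyses allows the local variables to interact.

**Dependent data.** Foti et al. (2014) extend stochastic variational inference to hidden Markov models by buffering subchains. Ma et al. (2017) and Aicher et al. (2019) control the bias of buffered gradients through the forgetting of the latent chain, and Ma et al. name Markov random fields as future work. Our convex and general bounds require no forgetting.

**Variance reduction and locality.** Our estimator is a nested form of SPIDER (Fang et al., 2018), following Zhou et al. (2018) and the tree construction of Arora et al. (2023). The comparison of one long proximal step with many short ones is the semigroup inequality for Moreau envelopes, familiar from minimizing movements (Ambrosio et al., 2008). Shifted grids go back to Hochbaum and Maass (1985), and Jung et al. (2009) use random local optimization for MAP inference. Acceleration is known to shorten communication on graphs (Scaman et al., 2017). The new step is to place the interacting local state on the same tree as the estimator. Its proximal penalty then pays for both the patch boundaries and the sampling variance.

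**Lower bounds.** We use a chain of hidden stages, as in Carmon et al. (2020). Peng et al. (2026) prove the bound $\Omega(n+\sqrt nL\Delta/\varepsilon^2)$ for finite sums of $L$-smooth functions. We share their device of spreading each hidden direction over weakly informative signs, and their way of adding the costs of stages. Our larger exponent comes from amplifying the signs through a Gaussian field of local variables.

## 3. Methods

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. For $\phi=(\phi_1,\dots,\phi_n)$, let $\langle\phi,\phi'\rangle_n=\frac1n\sum_i\langle\phi_i,\phi_i'\rangle$, with norm $\|\cdot\|_n$. Unmarked norms are Euclidean.

Site $i$ has a location $l_i\in\mathbb R^D$, and distances between sites are measured in $\ell_\infty$. Let $N(i)$ be the set of sites within distance $1$ of $i$, including $i$. We assume $|N(i)|\le\nu$. A ball of radius $\rho$ then contains at most $\nu(2\rho+1)^D$ sites. Constants in $O(\cdot)$ depend only on $D$ and $\nu$.

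### 3.2 Preliminary

We write the negative ELBO per site as

$$
f(\phi,\lambda)=u_0(\lambda)+\frac1n\sum_{i=1}^nu_i(\phi_i)+g(\phi,\lambda),\qquad g(\phi,\lambda)=\frac1n\sum_{i=1}^nf_i(\phi_{N(i)},\lambda).\tag{1}
$$

The factors $f_i$ contain the likelihood and the interactions. The known functions $u_0,\dots,u_n$ contain entropies, priors and constraints. They are proper and lower semicontinuous, with convex domains $\Lambda,\Phi_1,\dots,\Phi_n$. Put $\Phi=\prod_i\Phi_i$. The starting point satisfies $f(\phi^0,\lambda^0)-\inf f\le\Delta<\infty$.

The gradient $\nabla_\phi g$ is taken with respect to $\langle\cdot,\cdot\rangle_n$, so its $i$th block is $\sum_k\nabla_{\phi_i}f_k$. With $\partial$ the Fréchet subdifferential, the stationarity residual is given by

$$
\operatorname{Res}(\phi,\lambda)^2=\operatorname{dist}\big(-\nabla_\lambda g,\partial u_0(\lambda)\big)^2+\frac1n\sum_i\operatorname{dist}\big(-(\nabla_\phi g)_i,\partial u_i(\phi_i)\big)^2 .
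$$

A *site evaluation* at $(i,\lambda)\in[n]\times\Lambda$ returns $f_i(\cdot,\lambda)$ and $\nabla_\lambda f_i(\cdot,\lambda)$ as functions of $\phi_{N(i)}$. In a mixture model, this means scoring observation $i$ against the current components. We measure cost by the number of site evaluations.

### 3.3 Algorithms

Let $L$ be the smoothness constant of Assumption 4.1. Dividing $f$ by $\nu L$, we describe the algorithm for $\nu L=1$.

An epoch has $m=2^J$ iterations. For $t\in[m]$, the *level* $j(t)$ is the largest $j$ such that $2^j$ divides $t$. The *parent* of $t$ is $\pi(t)=t-2^{j(t)}$. For $0\le j\le J$, set

$$
\theta_j=(2/3)^{J-j},\qquad \tau_j=2^j/\theta_j=m(3/4)^{J-j},\qquad b_j=\lceil20\cdot2^j\tau_j\rceil,
$$

$$
\beta_j=\frac{2^{-j}}{1+2\theta_j},\qquad\alpha_j=\frac{2^{-j}}{1+3\theta_j},\qquad\gamma_j=\frac{2^{-j}}{1+4\theta_j}.
$$

Since $\theta_j\le1$ and $\sum_{k<j}2^k\theta_k\le2^j\theta_j/2$, we have

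$$
\beta_j-\alpha_j\ge\frac1{12\tau_j},\qquad\alpha_j-\gamma_j\ge\frac1{20\tau_j},\qquad\alpha_j\ge\frac1{4\tau_j},\qquad1+\sum_{k<j}\frac1{\gamma_k}\le\frac1{\beta_j}.\tag{2}
$$

Each level has a *local solver* $M_j$. Level $0$ uses the sitewise proximal gradient step

$$
M_0(a,\lambda)_i\in\arg\min_{\phi_i}\Big\{u_i(\phi_i)+\big\langle(\nabla_\phi g(a,\lambda))_i,\phi_i\big\rangle+\tfrac52\|\phi_i-a_i\|^2\Big\}.
$$

For $j\ge1$, the possibly random output $M=M_j(a,\lambda)$ must satisfy

$$
\mathbb E\big[f(M,\lambda)+\alpha_j\|M-a\|_n^2\big]\le f(z,\lambda)+\beta_j\|z-a\|_n^2\qquad\text{for all }a,z\in\Phi,\ \lambda\in\Lambda.\tag{3}
$$

> **Algorithm 1: Tree-VI (one epoch)**
>
> **Input:** $\phi^0$, $\lambda^0$ and $v^0=\nabla_\lambda g(\phi^0,\lambda^0)$.
>
> **For** $t=1,\dots,m$, with $j=j(t)$:
>
> 1. Compute $\lambda^t\in\arg\min_\lambda\{u_0(\lambda)+\langle v^{t-1},\lambda\rangle+\frac52\|\lambda-\lambda^{t-1}\|^2\}$.
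> 2. Draw and store a fresh seed for $M_j$. *Define*, without computing it, $\phi^t=M_j(\phi^{\pi(t)},\lambda^t)$.
> 3. If $t<m$, draw a multiset $S_t$ of $b_j$ independent uniform sites and set
> $$v^t=v^{\pi(t)}+\frac1{b_j}\sum_{i\in S_t}\Big[\nabla_\lambda f_i(\phi^t_{N(i)},\lambda^t)-\nabla_\lambda f_i(\phi^{\pi(t)}_{N(i)},\lambda^{\pi(t)})\Big].$$
> Reconstruct only the blocks of $\phi^t$ and $\phi^{\pi(t)}$ that this sum needs.
>
> **End:** compute all of $\phi^m$ and $\nabla_\lambda g(\phi^m,\lambda^m)$, and pass them with $\lambda^m$ to the next epoch.

The *candidate* at iteration $t$ is $(\psi^t,\lambda^t)$, where $\psi^t=M_0(\phi^{t-1},\lambda^t)$. The algorithm returns the candidate at a uniformly random iteration of the run. No other candidate needs to be computed in full.

### 3.4 Local Solvers

A solver has *range* $\rho$ if, for each seed, block $i$ of its output is determined by the blocks $a_k$ and the functions $f_k(\cdot,\lambda)$ of sites within distance $\rho$ of $i$. Thus $M_0$ has range $2$. For $j\ge1$ we approximately minimize

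$$G(\phi)=f(\phi,\lambda)+\alpha_j\|\phi-a\|_n^2$$

in one of three ways.

**Patch solver.** Let $p=\lceil24D\tau_j\rceil$ and draw $\omega$ uniformly from $\{0,\dots,p-1\}^D$. Assign site $i$ to the patch $\lfloor(l_i+\omega)/p\rfloor$. Whenever $N(i)$ meets two patches, replace $f_i(\cdot,\lambda)$ by its linearization at $a$ plus $\frac L2\|(\phi-a)_{N(i)}\|^2$. The modified $G$ separates over patches. Minimize it on each patch.

**Accelerated solver.** Run $\lceil7\sqrt{\tau_j}\rceil$ steps of FISTA on $G$, starting from $a$, with smooth part $g(\cdot,\lambda)$ and step size $1$.

**Restarted solver.** Run $\lceil\log_4(24\tau_j)\rceil$ rounds of $\lceil4\sqrt{\nu\kappa}\rceil$ such steps, starting each round from the output of the previous one.

All minimizers above exist. Up to an affine function, each subproblem majorizes $f$ plus a positive definite quadratic, or is strongly convex. Ties are broken by a fixed rule within each site or patch.

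**Lemma 3.1.** *Under Assumption 4.1, the patch solver satisfies (3) with range $O(\tau_j)$. If Assumption 4.2 also holds, the accelerated solver satisfies (3) with range $O(\sqrt{\tau_j})$. If Assumption 4.3 holds as well, the restarted solver satisfies (3) with range $O(\sqrt\kappa\log(2\tau_j))$.*

The proof is in Appendix A. None of these ranges depends on the target accuracy.

## 4. Theoretical Analysis

**Assumption 4.1 (Smoothness).** Each $f_i$ is continuously differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\prod_{k\in N(i)}\Phi_k\times\Lambda$. For each $\lambda\in\Lambda$, the gradient of $f_i(\cdot,\lambda)$ is $L$-Lipschitz everywhere.

**Assumption 4.2 (Local convexity).** The functions $u_1,\dots,u_n$ are convex, and so is $g(\cdot,\lambda)$ for each $\lambda\in\Lambda$.

**Assumption 4.3 (Local strong convexity).** For some $\kappa\ge1$ and each $\lambda\in\Lambda$, the function $f(\cdot,\lambda)$ is $(L/\kappa)$-strongly convex in $\|\cdot\|_n$.

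The first theorem needs only smoothness, and its bound does not depend on the epoch length.

**Theorem 4.4 (Convergence).** *Suppose that Assumption 4.1 holds and the solvers satisfy (3). For every $m=2^J$ and every multiple $T$ of $m$, the output of $T$ iterations of Tree-VI satisfies*

$$\mathbb E\operatorname{Res}^2\le\frac{108\,\nu L\Delta}{T}.$$

**Theorem 4.5 (Complexity).** *Suppose that $n\ge2$ and Assumption 4.1 holds. With a suitable $m$, Tree-VI achieves $\mathbb E\operatorname{Res}^2\le\varepsilon^2$ using*

$$O\big(n\log n+Q\,L\Delta/\varepsilon^2\big)$$

*site evaluations, where:*

*(i) (Strongly convex). Under Assumptions 4.2 and 4.3, $Q=\sqrt n\,\kappa^{D/4}\log^Dn$.*

*(ii) (Convex). Under Assumption 4.2, $Q=n^{(D+2)/(D+4)}$.*

*(iii) (General). With no further assumption, $Q=n^{(D+1)/(D+2)}$.*

The exponents come from a balance. An epoch samples $O(m^2)$ sites and reads a ball around each. The radius is $O(m)$ in general and $O(\sqrt m)$ under convexity. We choose $m$ so that these balls together cost as much as one full pass.

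In cases (i) and (ii) the saving also holds for arithmetic. For example, in case (ii) each site evaluation is followed by $O(\sqrt m)$ single-site gradient and proximal operations. Their amortized number per iteration is $O(n^{(D+3)/(D+4)})$. Case (iii), like the oracle of Lyu et al., minimizes over patches exactly. That work is not counted and can be expensive.

**Theorem 4.6 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $D\in\{1,2,3\}$, and let the integer $\ell$ and the positive numbers $L,\Delta,\varepsilon$ satisfy*

$$C\log(2n)\le\ell\le n^{1/(D+4)},\qquad L\Delta/\varepsilon^2\ge C\sqrt{n/\ell^D}.$$

*Consider any randomized algorithm that makes at most $c\sqrt{n\ell^D}\,L\Delta/\varepsilon^2$ site evaluations. There is an instance of (1) on $n$ sites of $\mathbb Z^D$ for which its output has $\operatorname{Res}>\varepsilon$ with probability at least $0.9$. The instance has initial gap at most $\Delta$ and satisfies Assumptions 4.1–4.3 with $\kappa\le C\ell^2$.*

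Taking $\ell=\lfloor n^{1/(D+4)}\rfloor$ matches the coefficient in Theorem 4.5(ii) up to a constant. Taking $\ell\asymp\sqrt\kappa$ matches part (i) up to logarithms. For $\kappa=O(\log^2n)$, the bound of Peng et al. (2026) does the same. Hence, for $D\le3$ and small $\varepsilon$, the minimax complexity under Assumptions 4.1–4.3 is

$$\widetilde\Theta\Big(\sqrt n\,\min\big\{\kappa,\ n^{2/(D+4)}\big\}^{D/4}\ \frac{L\Delta}{\varepsilon^2}\Big),$$

where the tilde hides powers of $\log n$. The upper bounds hold in every dimension of $\lambda$, and the hard instances use a large one. The three theorems are proved in Appendix B.

## 5. Application to Spatial Transcriptomics

Consider the Potts–Gaussian model of Lyu et al. (2026, Appendix C.1), with the data $x_i\in\mathbb R^{d_x}$ rescaled to have identity noise covariance. The global parameters are the variational means $m_k$ and variances $v_{kj}$ of the cluster centers. Each $u_i$ is the negative entropy on the simplex, and

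$$
f_i=\frac12\sum_k\phi_{ik}\Big(\|x_i-m_k\|^2+\sum_jv_{kj}\Big)-\frac12\sum_{i'\in N(i)\setminus\{i\}}r_{ii'}\langle\phi_i,\phi_{i'}\rangle,
$$

with symmetrized weights $r_{ii'}\ge0$. Put $r_i=\sum_{i'}r_{ii'}$ and $\bar r=\max_ir_i$.

Let $R$ bound the norms of the data and of the prior mean. We take $u_0$ to be $1/n$ times the Kullback–Leibler divergence of the global factor from its prior, restricted to $\|m_k\|\le2R$. This restriction does not change the stationary points. For fixed $\phi$, the objective is strictly convex in $m_k$. Its minimizer lies coordinatewise between the prior mean and a weighted mean of the data, so it has norm at most $\sqrt2R$.

**Corollary 5.1.** *For this model on planar locations with $|N(i)|\le\nu$, Theorem 4.5 holds with $L=1+3R+\sqrt{d_x}+2\bar r$ and*

- *$Q=n^{3/4}$ for all weights;*
- *$Q=n^{2/3}$ if $\bar r\le2$;*
- *$Q=\sqrt{nL/(2-\bar r)}\,\log^2n$ if $\bar r<2$.*

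*Proof.* Move the term $\frac{r_i}2\|\phi_i\|^2$ from $u_i$ to $f_i$. The Hessian blocks of $f_i$ in $(m,m)$, $(\phi,m)$, $(\phi,v)$ and $(\phi,\phi)$ have norms at most $1$, $3R$, $\sqrt{d_x}$ and $2\bar r$, and the others vanish. This gives Assumption 4.1.

The interactions now sum to the convex function $\frac14\sum_{i,i'}r_{ii'}\|\phi_i-\phi_{i'}\|^2$. The negative entropy is $2$-strongly convex on the simplex, since $\sum_kw_k^2/\phi_{ik}\ge\|w\|_1^2\ge2\|w\|^2$ whenever $\sum_kw_k=0$. Hence each modified $u_i$ has convexity modulus at least $2-\bar r$. ∎

## 6. Conclusion and Discussion

Mini-batching gives a polynomial saving in site evaluations for spatial MFVI without deleting any interaction. For convex local problems in up to three dimensions, we have determined the best possible saving. For nonconvex local problems our bounds do not match: in the plane, the optimal exponent lies between $2/3$ and $3/4$. The results concern stationarity rather than global optimality, and we have not tested the algorithm numerically.

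## Appendix A. Proofs for Section 3

We take $\nu L=1$ here and in Appendices B.1 and B.2. Each site lies in at most $\nu$ neighborhoods, so $\frac1n\sum_i\|\phi_{N(i)}\|^2\le\nu\|\phi\|_n^2$. By Assumption 4.1 and Cauchy–Schwarz, $g$ is therefore $1$-smooth in each of $\phi$ and $\lambda$. For the same reason, on $\Phi\times\Lambda$,

$$
\frac1n\sum_i\big\|\nabla_\lambda f_i(\phi_{N(i)},\lambda)-\nabla_\lambda f_i(\phi'_{N(i)},\lambda')\big\|^2\le\|\phi-\phi'\|_n^2+\|\lambda-\lambda'\|^2.\tag{4}
$$

**Proof of Lemma 3.1.** *Patch solver.* A replaced factor $\hat f_i$ satisfies

$$f_i\le\hat f_i\le f_i+L\|(\phi-a)_{N(i)}\|^2.$$

In each coordinate, the integer parts of the locations in $N(i)$ take at most three consecutive values. So $f_i$ is replaced with probability at most $2D/p\le1/(12\tau_j)$. Let $\hat G$ be the modified objective. Then $G(M)\le\hat G(M)\le\hat G(z)$, and

$$\mathbb E\,\hat G(z)\le G(z)+\frac{\|z-a\|_n^2}{12\tau_j}.$$

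By (2), this gives (3). The range is at most $p+2$.

*Accelerated and restarted solvers.* We use the FISTA bound (Beck, 2017, Theorem 10.34). Suppose that $G$ is the sum of a convex $1$-smooth function and a proper closed convex function, and has a minimizer $z^*$. Then $k$ steps from $x_0$ give

$$G(x_k)-G(z^*)\le\frac{2\|x_0-z^*\|_n^2}{(k+1)^2}.$$

For the accelerated solver this yields

$$G(M)\le G(z^*)+\frac{\|a-z^*\|_n^2}{24\tau_j}.\tag{5}$$

For the restarted solver, $G$ is $1/(\nu\kappa)$-strongly convex. Each round therefore divides the squared distance to $z^*$ by at least $4$. After $s$ rounds the gap is at most $4^{-s}\|a-z^*\|_n^2$, and (5) holds again.

Convexity of $f(\cdot,\lambda)$ gives $G(z^*)\le G(z)-\alpha_j\|z-z^*\|_n^2$. Insert this and $\|a-z^*\|_n^2\le2\|z-a\|_n^2+2\|z-z^*\|_n^2$ into (5). By (2), the result is (3). Each FISTA step has range $2$, which gives the stated ranges. ∎

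## Appendix B. Proofs for Section 4

### B.1 Convergence Analysis

Fix an epoch and condition on its starting point. All random variables take finitely many values. Define

$$A_t=\|\psi^t-\phi^{t-1}\|_n^2,\qquad B_t=\|\lambda^t-\lambda^{t-1}\|^2,\qquad W_t=\|\phi^t-\phi^{\pi(t)}\|_n^2,$$

$$e^t=v^t-\nabla_\lambda g(\phi^t,\lambda^t),\qquad \mathcal E=\sum_{t=0}^{m-1}\mathbb E\|e^t\|^2,\qquad Z=\sum_{t=1}^m\mathbb E\Big[A_t+B_t+\frac{W_t}{20\tau_{j(t)}}\Big].$$

**Proof of Theorem 4.4.** Lemmas B.1 and B.2 below give

$$Z\le\tfrac43\big(f(\phi^0,\lambda^0)-\mathbb Ef(\phi^m,\lambda^m)\big).$$

By the optimality condition defining $\psi^t$, the local part of the residual at $(\psi^t,\lambda^t)$ is at most $6\sqrt{A_t}$. The optimality condition for $\lambda^t$ is

$$-v^{t-1}-5(\lambda^t-\lambda^{t-1})\in\partial u_0(\lambda^t).$$

With (4), it bounds the global part by $\sqrt{A_t+B_t}+\|e^{t-1}\|+5\sqrt{B_t}$. Hence

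$$\operatorname{Res}(\psi^t,\lambda^t)^2\le39A_t+78B_t+3\|e^{t-1}\|^2.$$

The expected sum over the epoch is at most

$$81Z\le108\big(f(\phi^0,\lambda^0)-\mathbb Ef(\phi^m,\lambda^m)\big).$$

Summing over epochs and undoing the normalization proves the theorem. ∎

**Lemma B.1 (Descent).** $\ \mathbb Ef(\phi^m,\lambda^m)+Z\le f(\phi^0,\lambda^0)+\mathcal E/4$.

*Proof.* Compare each of the two proximal gradient steps with staying put, and use smoothness:

$$
\begin{aligned}
f(\phi^{t-1},\lambda^t)&\le f(\phi^{t-1},\lambda^{t-1})-2B_t-\langle e^{t-1},\lambda^t-\lambda^{t-1}\rangle\\
&\le f(\phi^{t-1},\lambda^{t-1})-B_t+\tfrac14\|e^{t-1}\|^2,\\
f(\psi^t,\lambda^t)&\le f(\phi^{t-1},\lambda^t)-2A_t.
\end{aligned}\tag{6}
$$

Let $j=j(t)$. We claim that

$$
\mathbb E\big[f(\phi^t,\lambda^t)+\alpha_jW_t\big]\le\mathbb E\Big[f(\psi^t,\lambda^t)+A_t+\sum_{k<j}\gamma_kW_{t-2^k}\Big].\tag{7}
$$

If $j=0$, then $\phi^t=\psi^t$, $W_t=A_t$ and $\alpha_0\le1$, so (7) holds.

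Suppose $j\ge1$. For $k<j$, iteration $t-2^k$ has level $k$ and parent $t-2^{k+1}$. Thus

$$\psi^t-\phi^{\pi(t)}=(\psi^t-\phi^{t-1})+\sum_{k<j}\big(\phi^{t-2^k}-\phi^{\pi(t-2^k)}\big).$$

Cauchy–Schwarz and the last inequality in (2) give

$$\beta_j\|\psi^t-\phi^{\pi(t)}\|_n^2\le A_t+\sum_{k<j}\gamma_kW_{t-2^k}.$$

The vectors $\psi^t$, $\phi^{\pi(t)}$ and $\lambda^t$ are determined before the seed of iteration $t$ is drawn. We may therefore apply (3) conditionally with $z=\psi^t$, which proves (7).

Add (6) and (7) and sum over $t$. For each $s<m$, the term $W_s$ occurs exactly once on the right of (7), at $t=s+2^{j(s)}$, with coefficient $\gamma_{j(s)}$. The term $W_m$ does not occur there. Since $\alpha_j-\gamma_j\ge1/(20\tau_j)$, the lemma follows. ∎

**Lemma B.2 (Estimation error).** $\ \mathcal E\le Z$.

*Proof.* Put $\xi_s=e^s-e^{\pi(s)}$ for $1\le s<m$. The whole vector $\phi^s$ is determined before $S_s$ is drawn, so the $\xi_s$ are martingale differences. By (4) and Cauchy–Schwarz, with $j=j(s)$,

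$$\mathbb E\|\xi_s\|^2\le\frac1{b_j}\,\mathbb E\Big[W_s+2^j\sum_{\pi(s)<t\le s}B_t\Big].$$

Since $e^0=0$, each $e^t$ is a sum of such differences. The difference $\xi_s$ occurs in $e^t$ exactly when $s\le t<s+2^{j(s)}$. By orthogonality,

$$
\mathcal E=\sum_{s=1}^{m-1}2^{j(s)}\,\mathbb E\|\xi_s\|^2\le\sum_{s=1}^{m-1}\mathbb E\Big[\frac{W_s}{20\tau_{j(s)}}+\frac{\theta_{j(s)}}{20}\sum_{\pi(s)<t\le s}B_t\Big].
$$

The intervals $(\pi(s),s]$ of a given level are disjoint, and $\sum_j\theta_j\le3$. So the right side is at most $Z$. ∎

### B.2 Complexity Analysis

**Proof of Theorem 4.5.** Let $\rho$ be one plus the sum of the ranges of $M_0,\dots,M_{J-1}$. For $t<m$, the nonzero terms of $t,\pi(t),\pi(\pi(t)),\dots$ have distinct levels between $j(t)$ and $J-1$.

To process $i\in S_t$, start from the stored $\phi^0$ and apply the solvers of these iterations in chronological order. Each needs only sites within distance $\rho$ of $i$. The cost is thus at most $(J-j(t))\,\nu(2\rho+1)^D$.

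An epoch has $2^{J-j-1}$ iterations of level $j<J$, and $b_j\le21\cdot2^j\tau_j$. Hence

$$\sum_{j<J}2^{J-j-1}b_j(J-j)\le\frac{21}2m^2\sum_{k\ge1}k(3/4)^k=126m^2.$$

The end of the epoch uses $n$ evaluations, all at $\lambda^m$. An epoch therefore costs $n+O(m^2\rho^D)$, and exactly $n$ if $m=1$.

By Lemma 3.1, $\rho$ is $O(\sqrt\kappa\log^2(2m))$, $O(\sqrt m)$ and $O(m)$ in cases (i), (ii) and (iii). Choose $m$ as the largest power of two not exceeding, respectively,

$$\max\Big\{1,\frac{\sqrt n}{\kappa^{D/4}\log^Dn}\Big\},\qquad n^{2/(D+4)},\qquad n^{1/(D+2)}.$$

Each epoch then costs $O(n)$, and $n/m=O(Q)$. By Theorem 4.4, $\lceil108\nu L\Delta/(m\varepsilon^2)\rceil$ epochs suffice. Initialization costs $n$, and computing the returned candidate costs at most $(J+1)n$. ∎

### B.3 Lower Bound Analysis

Symbols introduced in this subsection are local to it, and all constants are absolute. Put

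$$V=\ell^D,\quad N=\lfloor n/V\rfloor\ge\ell^4,\quad\mu=\ell^{-2},\quad\delta=N^{-1/2}\le\mu,\quad a=\mu\sqrt V,\quad H=1/a\ge\sqrt\ell.$$

We may assume $n=NV$. Any remaining sites can be given $f_i=0$ and $\Phi_i=\{0\}$, which changes the gap and the residual by a factor of at most $2$.

**The hidden fields.** The sites form $N$ disjoint cubes of side $\ell$, and $B(i)$ denotes the cube containing $i$. Write $k\sim i$ for lattice neighbors in the same cube. Let $A$ be $\mu I$ plus the Laplacian of this graph.

For each *stage* $t\in[T]$, draw independent uniform signs $s^t\in\{\pm1\}^n$ and set

$$
x^t=aA^{-1}s^t,\qquad\sigma^t_B=\frac\delta V\sum_{i\in B}x_i^t=\frac1{\sqrt n}\sum_{i\in B}s_i^t,\qquad q_t=\langle x^t,Ax^t\rangle_n,\qquad\bar q_t=\mathbb Eq_t.
$$

Call stage $t$ *good* if

$$\|x^t\|_n\le C_0,\qquad\|x^t\|_\infty\le H,\qquad|q_t-\bar q_t|\le C_0\delta,$$

where $C_0$ comes from Lemma B.3. For a stage that is not good, replace $s^t,x^t,\sigma^t,q_t,\bar q_t$ by zero. In either case, $\|\sigma^t\|\le C_0$ and $\|\sigma^t\|_\infty\le\mu H$.

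Also draw independent uniform *keys* $\omega_t\in\{\pm d^{-1/2}\}^d$, with $d$ so large that $nT^2e^{-d/8}\le0.01$.

**The objective.** The global variable is $\lambda=(\tau,y,z_1,\dots,z_T)$. It ranges over $\tau\in\mathbb R$, $y\in[-\mu H,\mu H]^N$, and $z_t$ in the unit ball of $\mathbb R^d$. The local domains are $\Phi_i=[-3H,3H]$. The functions $u_0,\dots,u_n$ are the indicators of these sets.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$P(v)=\chi(100\|v\|),\qquad P_t=P(z_t-\omega_t),\qquad p_t=\chi(200\|z_t-\omega_t\|),$$

with $p_0=P_0=1$ and $P_{T+1}=0$. Set $c_0\equiv1$, and for $t\ge1$ set

$$b_t(\tau)=\chi(8|\tau-t|),\qquad c_t(\tau)=\chi(1+8(t-\tau)).$$

Let $S_t(\tau)=\int_0^\tau(c_t-c_{t+1})$. Then $0\le S_t\le1$ for $t\ge1$, and $S_0(\tau)\le\min\{\tau,1\}$. Put

$$\Gamma_t=P_t+P_{t+1}+b_t(\tau)P_{t-1}P(y-\sigma^t),$$

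$$R(\lambda)=-\sum_{t=1}^T\Gamma_t\Big(2-\tfrac12\|z_t-\omega_t\|^2\Big)+C_1\Big(\frac\tau2-\sum_{t=0}^Tp_tS_t(\tau)\Big),$$

where $C_1$ is chosen in Lemma B.5. With $h_i=a\sum_tb_t(\tau)s_i^t+y_{B(i)}$, the factors are

$$
f_i=\frac\mu2\phi_i^2+\frac14\sum_{k\sim i}(\phi_i-\phi_k)^2-h_i\phi_i+\frac12\sum_t\bar q_tb_t(\tau)^2+\frac12\Big(\delta+\frac{\delta^2}\mu\Big)\|y\|^2+\delta R(\lambda).
$$

Informally, $\tau$ selects a stage, and the local field pulls $y$ toward $\sigma^t$. Reaching $\sigma^t$ reveals the key $\omega_t$, which lets $\tau$ advance.

At a given $\tau$, let $b,s,x,\sigma,q,\bar q$ refer to the stage with $|\tau-t|<1/2$, or be zero if there is none. The local minimizer is $\phi^*=A^{-1}h$. Its entries are $bx_i+y_{B(i)}/\mu$, so $\|\phi^*\|_\infty\le2H$. Substitution gives

$$
F(\lambda):=g(\phi^*,\lambda)=\delta\Big[\tfrac12\|y\|^2-b\langle\sigma,y\rangle+b^2\,\frac{\bar q-q}{2\delta}+R(\lambda)\Big],\qquad\nabla F(\lambda)=\nabla_\lambda g(\phi^*,\lambda).\tag{8}
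$$

**Proof of Theorem 4.6.** We first check the assumptions. The local problem is a $\mu$-strongly convex quadratic over a box.

Each summand of $R$ has bounded first and second derivatives on $\Lambda$. Each $z_t$ occurs in a bounded number of summands. Near any point, only a bounded number of summands vary with $(\tau,y)$. So the Hessian of $R$ is bounded independently of $T$, $d$ and $N$. Moreover, $a|\phi_i|\le3$ on $\Phi_i$, and $\bar q_t$ is bounded by Lemma B.3. Assumption 4.1 therefore holds with an absolute constant $L_0$, and we may take $\kappa=L_0\ell^2$. At the origin $f=0$, and (8) gives $\inf f\ge-C_2\delta T$ for a constant $C_2$.

By Lemmas B.4 and B.5, there is a constant $\epsilon_0>0$ such that $\operatorname{Res}\le\epsilon_0\delta$ implies $p_T=1$. By Lemma B.6, an algorithm with at most $nT/4-1$ evaluations outputs such a point with probability at most $0.05$ over the random instance. The same bound then holds for some fixed instance.

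Replace $f$ by $(L\zeta^2/L_0)f(\phi/\zeta,\lambda/\zeta)$, where $\zeta=\varepsilon L_0/(\epsilon_0\delta L)$. The smoothness constant becomes $L$, the residual threshold becomes $\varepsilon$, and $\kappa$ is unchanged. The gap is at most $C_3\varepsilon^2T/(\delta L)$ for a constant $C_3$. Take

$$T=\lfloor\delta L\Delta/(C_3\varepsilon^2)\rfloor,$$

which is at least $1$ by hypothesis. Since $n\delta=\sqrt{n\ell^D}$, the theorem follows. ∎

**Lemma B.3.** *The numbers $\bar q_t$ are bounded by a constant. For suitable $C_0$ and $C$, each stage is good with probability at least $0.99$.*

*Proof.* On one cube, the Laplacian has eigenvalues

$$\sum_{j=1}^D4\sin^2\frac{\pi k_j}{2\ell}\ge4\mu\|k\|^2,\qquad k\in\{0,\dots,\ell-1\}^D.$$

Its normalized cosine eigenvectors have squared entries at most $2^D/V$. Hence

$$\mathbb E(x_i^t)^2=a^2(A^{-2})_{ii}\le2^D\sum_{k\in\mathbb Z_{\ge0}^D}(1+4\|k\|^2)^{-2}\le C_4,$$

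where the series converges because $D\le3$. Since $\|A\|\le13$, this bounds $\bar q_t$. The variance bound for a quadratic form in independent signs gives

$$\operatorname{Var}q_t\le2a^4n^{-2}\operatorname{tr}A^{-2}\le2C_4\mu^2\delta^2.$$

For large $C_0$, the inequalities of Markov and Chebyshev handle the first and third conditions of goodness. By Hoeffding's inequality, the second fails with probability at most $2ne^{-\ell/(2C_4)}$. This is small because $\ell\ge C\log(2n)$. ∎

The next lemma shows that an algorithm gains nothing by leaving the local variables slightly suboptimal.

**Lemma B.4.** *If $\operatorname{Res}(\phi,\lambda)\le\delta$, then $\operatorname{dist}(-\nabla F(\lambda),\partial u_0(\lambda))\le C_5\operatorname{Res}(\phi,\lambda)$ for a constant $C_5$.*

*Proof.* Put $e=\phi-\phi^*$. There is a normal vector $w$ to $\Phi$ at $\phi$ such that $r=Ae+w$ satisfies $\|r\|_n\le\operatorname{Res}\le\mu$. Both $\phi^*+x$ and $\phi^*-x$ lie in $\Phi$, so $|\langle w,x\rangle_n|\le\langle w,e\rangle_n$. Therefore

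$$\mu\|e\|_n^2+|\langle w,x\rangle_n|\le\|r\|_n\|e\|_n.$$

It follows that $\|e\|_n\le\|r\|_n/\mu$ and $|\langle w,x\rangle_n|\le\|r\|_n^2/\mu\le\|r\|_n$.

Now consider $\nabla_\lambda g(\phi,\lambda)-\nabla_\lambda g(\phi^*,\lambda)$. Its $z$-components vanish. Its $y_B$-component is $-\frac1n\sum_{i\in B}e_i$, so its $y$-part has norm at most $\delta\|e\|_n\le\|r\|_n$. Its $\tau$-component is

$$-b'a\langle s,e\rangle_n=-b'\langle x,Ae\rangle_n=-b'\langle x,r-w\rangle_n,$$

which has absolute value at most $|b'|(C_0+1)\|r\|_n$. ∎

**Lemma B.5.** *For large enough $C_1$, if $\operatorname{dist}(-\nabla F(\lambda),\partial u_0(\lambda))\le\delta/200$, then $p_T=1$.*

*Proof.* Choose a normal vector $w$ to $\Lambda$ at $\lambda$ such that $r=\nabla F/\delta+w$ has norm at most $1/200$.

The expression (8) is nonincreasing in each $p_t$ and $P_t$, $t\in[T]$, and these are nonincreasing functions of $\|z_t-\omega_t\|$. The key $\omega_t$ is feasible. Pairing the $z_t$-part of $r$ with $z_t-\omega_t$ therefore gives $\Gamma_t\|z_t-\omega_t\|\le1/200$. Hence

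$$\Gamma_t\ge1\ \Longrightarrow\ p_t=1.\tag{9}$$

If $p_t>0$, then $P_t=1$, and (9) gives $p_t=p_{t-1}=1$. Suppose that $p_T\ne1$. There is then a $t\in[T]$ such that $p_k=1$ for $k<t$ and $p_k=0$ for $k\ge t$.

Pairing the $y$-part of $r$ with $y$ bounds $\|y\|$ by a constant independent of $C_1$. So the $\tau$-part of $r$ equals $C_1(c_t(\tau)-\frac12)$ plus terms bounded independently of $C_1$. For large $C_1$, this forces $0<c_t(\tau)<1$. Thus $|\tau-t|\le1/8$ and $b_t(\tau)=1$.

Finally, pair the $y$-part of $r$ with $y-\sigma^t$. The normal vector contributes a nonnegative amount because $\sigma^t$ is feasible. So does $R$, by the monotonicity of $P$. Hence $\|y-\sigma^t\|\le1/200$. Since $P_{t-1}=1$, we get $\Gamma_t\ge1$, and (9) contradicts $p_t=0$. ∎

**Lemma B.6.** *An algorithm that makes at most $nT/4-1$ site evaluations outputs a point of $\Lambda$ with $p_T=1$ with probability at most $0.05$.*

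*Proof.* Condition on the algorithm's randomness, and count its output as a final query. A query *belongs* to stage $t$ if $|\tau-t|<1/2$. A stage that is not good is *solved* from the start. A good stage becomes solved at the first query belonging to it with $\|y-\sigma^t\|\le1/50$.

*Step 1: keys cannot be guessed.* At each query, let $k$ be the largest number such that stages $1,\dots,k$ are solved, counting the current query. A *truncated oracle* answers with $p_t$, $P_t$ and $\Gamma_t$ replaced by zero for all $t>k$.

Suppose that $\|z_t-\omega_t\|>1/2$ for all $t>k$. Then all the deleted quantities vanish near the query. For $\Gamma_{k+1}$, this uses the fact that stage $k+1$ is unsolved. So the truncated and true answers agree.

While $k<t$, the interaction with the truncated oracle does not depend on $\omega_t$. For fixed $z$ in the unit ball, Hoeffding's inequality gives

$$\Pr(\|z-\omega_t\|\le1/2)\le\Pr(\langle z,\omega_t\rangle\ge1/2)\le e^{-d/8}.$$

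Take a union bound over queries and stages. Outside an event of probability $0.01$, the two interactions coincide, and the output can have $p_T=1$ only if every stage is solved. It remains to analyze the truncated interaction.

*Step 2: a stage usually needs more than $n/2$ queries.* Fix $t$. Consider a modified interaction in which stage $t$ keeps its original signs and is treated as good and never solved. If the stage is good, this agrees with the truncated interaction until the stage is solved.

In the modified interaction, answers depend on $s^t$ only through the signs $s_i^t$ at sites queried within stage $t$. Given the history, the other signs remain independent and uniform.

Before each of the first $n/2$ such queries, at least $N/3$ cubes have at least $V/4$ unrevealed signs. Let $X$ be the sum of the $U\ge V/4$ unrevealed signs of one of these cubes. Since $\mathbb EX^4\le3U^2$, the Paley–Zygmund inequality gives $\Pr(X^2\ge U/4)\ge3/16$. By symmetry,

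$$\Pr\big(|X-\xi|\ge\sqrt U/2\big)\ge3/32\qquad\text{for every fixed }\xi\in\mathbb R.$$

So each of these cubes independently contributes at least $1/(16N)$ to $\|y-\sigma^t\|^2$ with probability at least $3/32$. By the Chernoff bound, at least $N/64$ cubes do so, except with probability $e^{-N/256}$. In that case $\|y-\sigma^t\|\ge1/32>1/50$.

Hence stage $t$ is solved using at most $n/2$ of its own queries with probability at most

$$0.01+ne^{-N/256}\le0.02.$$

Here we used Lemma B.3, the bound $N\ge n^{4/7}$, and the fact that $n$ is large when $C$ is.

*Step 3: costs add.* By Markov's inequality, at least half of the stages are solved this cheaply with probability at most $0.04$. Otherwise, solving all stages takes more than $nT/4$ queries, since each query belongs to at most one stage. Adding the exceptional probability from Step 1 gives $0.05$. ∎
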